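\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\stmt}[1]{\medskip\noindent{\bf #1}\ }
\newcommand{\pf}{\smallskip\noindent{\it Proof:}\ }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\begin{center}
{\bf DIAGONAL PEG SOLITAIRE ON LARGE BOARDS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\bf Abstract}
\noindent
Call a peg solitaire board universal if, whichever peg is missing at the start, the game can end with a single peg in any chosen hole. With diagonal jumps allowed, Bell found four universal boards, the largest having 41 holes. For the same game we prove that the diamond with $n\ge2$ holes on a side is universal exactly when $n\ge4$. We then prove that every bounded connected region with a smooth boundary gives a universal board once it is sufficiently enlarged. Corners of $90^\circ$ to $270^\circ$ between horizontal, vertical or diagonal sides are also permitted. If such an enlarged board has $N$ holes, then for every choice of start and finish the shortest solution has between $(N-1)/10$ and $(1/8+o(1))N$ moves.

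\section*{\normalsize 1. Introduction}

A peg solitaire \textbf{board} is a finite subset of $\Z^2$, whose points are called holes. A \textbf{direction} is one of the eight vectors $(\pm1,0)$, $(0,\pm1)$, $(\pm1,\pm1)$, and two holes are \textbf{adjacent} if they differ by a direction. If $d$ is a direction, $p$ and $p+d$ hold pegs, and $p+2d$ is an empty hole, then the first peg may jump to $p+2d$ and the second is taken off. This is \textbf{8-move} solitaire, the game played throughout this paper. The classical \textbf{4-move} game forbids diagonal jumps. A \textbf{move} is a run of consecutive jumps by one peg, and we record it by listing the holes that the peg visits.

We identify a position $S$ with its set of occupied holes, and write $S'$ for its complement in the board. A \textbf{single vacancy to single survivor (SVSS)} problem asks us to play from $a'$ to $b$, where $a$ and $b$ are holes, possibly equal. A board is \textbf{universal} if all of its SVSS problems are solvable. The board $Diamond(n)$ consists of the holes with $|x|+|y|\le n-1$.

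In the 4-move game a parity argument severely limits the finishing hole \cite{Beasley,WW}. Bell \cite[Theorem 1]{Diag} showed that diagonal jumps can remove all such limits: the 33-hole cross, the 37-hole board, $Diamond(4)$ and $Diamond(5)$ are universal, although $Diamond(3)$ is not. His proof rests on solutions particular to these boards, and on an exhaustive search for $Diamond(4)$. The closest result we know for boards of unbounded size is also his, and concerns the triangular lattice. On a triangle with at least six holes on a side, every SVSS problem allowed by parity is solvable \cite[Theorem 2.2]{Tri}.

In Section 2 we prove that all larger diamonds are universal (Theorem 1). So are all sufficiently large boards of any fixed shape from a wide class (Theorem 2). This class contains rectangles, crosses, regular octagons, discs and annuli, and it requires neither symmetry nor convexity.

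Short solutions have mostly been studied one board at a time. The usual lower bound counts the disjoint regions introduced by Merson, which Harris and Bell applied to the diagonal game \cite{Recent,Diag}. Bell \cite{Tri} also gave bounds for large boards on the triangular lattice. In Section 3 we determine the shortest length on the boards of Theorem 2 to within a factor of $5/4+o(1)$.

\section*{\normalsize 2. SVSS problems on large boards}

\subsection*{\normalsize 2.1 Reversibility, purges and loops}

If a sequence of jumps leads from $S$ to $T$, then the same jumps in the opposite order lead from $T'$ to $S'$. This is the well-known \textbf{reversibility} of the game \cite{WW}.

To \textbf{purge} a set of occupied holes is to empty it while returning every other hole to its previous state. The other holes used are the \textbf{catalysts}. By reversibility, a purge remains possible if the state of every catalyst is changed. A set of holes is \textbf{mixed} if it contains both an occupied and an empty hole. A \textbf{triple} is a set $\{p,p+d,p+2d\}$. The first two parts of the next lemma are the classical 3-purge and 6-purge \cite{Beasley,WW}.

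\stmt{Lemma 1} Let $d$ and $e\ne\pm d$ be directions. Assume that all holes named are on the board, and that those to be purged are occupied.
\begin{enumerate}
\item The triple $\{p,p+d,p+2d\}$ can be purged if $\{p-e,p+e\}$ is mixed.
\item This triple and its translate by $e$ can be purged together if $\{p-d,p+2e\}$ is mixed.
\item Let a \textbf{loop} be a closed walk in which each step is twice a direction and the steps have distinct midpoints. If the vertex set of a loop is mixed, its midpoints can be purged. If $q$ vertices are occupied and no vertex is visited more than $s$ times, then $s(q+1)$ moves suffice.
\end{enumerate}

\pf (1) The catalyst peg jumps over $p$, the peg at $p+2d$ jumps into $p$, and the catalyst peg jumps back.

(2) By reversibility we may assume that $p-d$ is occupied. Play
\[
p\to p+2e,\quad p+2d\to p,\quad p+e+2d\to p+e,
\]
\[
p-d\to p+d,\quad p+2e\to p,\quad p+d\to p-d .
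\]

(3) Mark the occupied vertices and one empty vertex, and cut the walk at every visit to a marked vertex. Play the pieces with distinct ends in reverse cyclic order, one move each, beginning with a piece that ends at the empty marked vertex. After each move exactly one marked vertex is empty, and the next piece to be played ends there. Play each closed piece at any time when its marked vertex is occupied. \done

Two cases of (3) will recur, in all orientations. An \textbf{elbow} is a set of three holes $p,q,r$ in a $2\times2$ square. It can be purged if its catalysts $p+q-r$, $q+r-p$, $r+p-q$ are mixed.

The \textbf{8-purge} removes the block $\{1,2\}\times\{1,2,3,4\}$. It uses the loop through $(1,5)$, $(1,3)$, $(1,1)$, $(3,3)$, and then the loop through $(1,4)$, $(1,2)$, $(1,0)$, $(3,2)$. It works if these holes exist, $(1,0)$ is occupied, and at least one of $(1,5)$ and $(3,3)$ is empty.

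\stmt{Lemma 2} Let $Y$ be a set of at least two holes, no two of them adjacent. At some moment during any SVSS solution, exactly one hole of $Y$ is empty.

\pf At most one is empty at the start, at least one is empty at the end, and a jump empties at most one. \done

Suppose that a set $X$ of new holes can be purged whenever two fixed nonadjacent holes of a board $P$ are mixed. By Lemma 2, every SVSS solution on $P$ extends to one on $P\cup X$, since we can interrupt it to perform the purge.

\subsection*{\normalsize 2.2 Diamond boards}

We use an induction on bands, modeled on the one for triangles in \cite{Tri}. In this subsection the coordinates $(u,v)$ run along the diagonals. Thus holes satisfy $u\equiv v\pmod 2$, the directions are $(\pm1,\pm1)$, $(\pm2,0)$, $(0,\pm2)$, and $Diamond(n)$ is $\{0\le u,v\le 2n-2\}$. We abbreviate $(u,v)$ to $uv$, with a bar for a minus sign.

For $\ell,m\ge3$, consider the board $R$ and the \textbf{band} $W$ of length $\ell$ given by
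\[
R=\{0\le u\le2\ell-2,\ -2m\le v\le0\},\qquad W=\{0\le u\le2\ell-2,\ 1\le v\le4\}.
\]
For $0\le i\le\ell-3$, the \textbf{window} $W_i$ consists of the ten holes of $W$ with $2i\le u\le2i+4$.

\stmt{Lemma 3}
\begin{enumerate}
\item There are two nonadjacent holes of $R$ such that $W$ can be purged whenever they are mixed.
\item Suppose that neither $i$ nor $\ell-3-i$ equals 1. If we can play from $a'$ to $c$ on $R$, then we can play from $a'$ to $W_i\cup\{c\}$ on $R\cup W$.
\end{enumerate}

\pf Let $E$ be the eight holes of $W$ with $u\le3$. If 40 is occupied and 42, 51, 62 are empty, then $E$ is purged by
\begin{center}
02-42, 04-22, 33-51, 11-33, 24-42, 40-22-62-40.
\end{center}
By reversibility, $E$ can also be purged if 40 is empty and 42, 51, 62 are occupied. So any purge that removes 42, 51, 62, restores $R$ and does not use $E$ can be \textit{widened} to remove $E$ as well: we remove $E$ first if 40 is empty, and last otherwise. By translation we may widen repeatedly, gaining four values of $u$ each time.

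(1) Appendix A.1 treats $\ell=3$ and $\ell=4$, and each widening increases $\ell$ by 2.

(2) Consider the part of $W$ to the left of $W_i$, which has $2i$ values of $u$. We claim that it can be purged whenever $W$ is full and one particular hole of $R$ is empty. For even $i\ge2$, start with a translate of the second purge of $E$ and widen.

For odd $i\ge3$, start instead with a translate of the following purge of the holes with $u\le5$, for which 40 is empty and 62, 64 are occupied. Remove 44, 24, 04, 42, 22, 02 by a 6-purge with catalysts 64, 40. Then remove 53, 33, 13 with catalysts 64, 42, and remove 51, 31, 11 with catalysts 62, 40.

These purges use no hole to the right of $W_i$, and the right part is treated symmetrically. Every hole of $R$ is empty at some time during the solution on $R$, so both purges can be inserted. \done

\stmt{Theorem 1} For $n\ge2$, the board $Diamond(n)$ is universal if and only if $n\ge4$.

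\pf No jump ends at the center of $Diamond(2)$, and the cases $n=3,4,5$ are in \cite[Theorem 1]{Diag}. We pass from $n\ge4$ to $n+2$.

The board $\{0\le u,v\le2n+2\}$ is covered by the copies of $Diamond(n)$ at its four corners. We may therefore assume that $a$ lies in $D=\{0\le u,v\le2n-2\}$. Let $R$ be the part of the board with $v\le 2n-2$. It is obtained from $D$ by adding a band of length $n$. By induction and Lemma 3(1), we can play on $R$ from $a'$ to any $c\in D$.

The rest of the board is a band $W$ of length $\ell=n+2$. If $b\in D$, we apply Lemma 3(1) once more. Otherwise we may assume that $b\in W$, by exchanging $u$ and $v$ if necessary. By Lemma 3(2), it is enough to play from $W_i\cup\{c\}$ to $b$ for some $c\in D$, where $i=0$, $2\le i\le\ell-5$ or $i=\ell-3$. Appendix A.2 lists such endings, in coordinates with origin $(2i,2n-2)$.

For $i=\ell-3$ this origin is the corner of $D$. The table covers the targets 02, 04, 11, 13, 22, 24, 33, 44, always with $c\in D$. The other two holes of this window, 31 and 42, become 13 and 24 when $u$ and $v$ are exchanged.

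Each of the other permitted windows lies within $u\le2n-2$. The first six entries and their mirror images cover its ten holes, again with $c\in D$.

If $\ell\ge7$, the permitted windows cover $W$. If $\ell=6$, they miss only 51 and 53 (taking $i=0$), and these are the last two entries. \done

\subsection*{\normalsize 2.3 Boards made of rectangles}

Draw finitely many horizontal and vertical lines at half-integer coordinates, with parallel lines at least 120 apart. Choose some of the resulting rectangles, so that they are connected through shared sides. The holes in them form a \textbf{grid board}.

We need the $st$-numbering theorem of Lempel, Even and Cederbaum (see \cite{ET}). It says that if $st$ is an edge of a 2-connected graph, then the vertices can be ordered with $s$ first and $t$ last so that every other vertex has both an earlier and a later neighbor.

\stmt{Lemma 4} Every grid board is universal.

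\pf As in \cite{Diag}, we join a reversed ending, a middle game and an ending.

Fix $a$ and $b$. Divide each gap between consecutive lines into intervals of length 3, together with at most two consecutive intervals of length 4. Keep the latter at distance at least 12 from the ends of the gap and from the corresponding coordinates of $a$ and $b$. (There are at least 30 placements, and each of $a,b$ excludes at most 11.) This cuts the board into \textit{cells} with sides 3 or 4.

The cell containing $b$ is $3\times3$. In one horizontal direction the next two cells are also $3\times3$, and there is room beyond them in the same rectangle. Appendix A.3 shows that we can play from these two cells to $b$. The same holds vertically, and for $a$. Choose such pairs $S$ for $a$ and $T$ for $b$. Take both horizontal if $a$ and $b$ lie in different rows of cells, and otherwise take $S$ horizontal and $T$ vertical. Then $S$ and $T$ are disjoint. We can play from $a'$ to $S'$ and from $T$ to $b$, so it remains to play from $S'$ to $T$.

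Join two cells if they share a side. This graph stays connected when one cell, or two joined cells, are deleted. Contracting $S$ to $s$ and $T$ to $t$, and adding the edge $st$, therefore gives a 2-connected graph. Remove the other cells in the order of an $st$-numbering. When its turn comes, each cell has an empty neighbor and a full neighbor. We show that it can then be purged.

Suppose first that, after a rotation, the cell has three rows. Up to reflection and reversibility there are three cases.
\begin{itemize}
\item \textit{Left neighbor empty, right full.} Remove the columns from left to right by 3-purges.
\item \textit{Left empty, top full.} Remove all but the last two columns in the same way. Then use a 6-purge with $p$ at the top right corner.
\item \textit{Bottom empty, top full.} With three columns this is the first case rotated. With four columns, remove the first two by a 6-purge with $p$ at the bottom left corner. Then remove the last two by a 6-purge with $p$ at the top right corner.
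\end{itemize}
A $4\times4$ cell has four neighbors, and two consecutive ones differ in state. We may assume that the left one is empty and the bottom one is full. Remove the left half and then the right half by 8-purges whose loops extend to the left. \done

\subsection*{\normalsize 2.4 Combs}

To follow a curved edge we need pieces with an irregular side. A \textbf{comb} is a subset of the board which, after a symmetry of the lattice, has the form
\[
K=\{(i,y):1\le i\le w,\ 1\le y\le h_i\},\qquad w\ge20,\quad h_i\ge40 .
\]
Its \textbf{base}, the set of holes $(i,0)$ with $1\le i\le w$, must lie on the board. The numbers $|h_{i+1}-h_i|$ are its \textbf{steps}, and we require the following.
\begin{itemize}
\item[(C1)] All steps are at most 2. Any five consecutive heights that include a step of 2 are weakly monotone.
\item[(C2)] The first and last steps are at most 1. If $h_1>h_2$, then $(0,h_1-3)$ is on the board. The same holds at the other end.
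\end{itemize}
A column now means a column of $K$. For neighboring columns $A$ and $B$, we write $A^*$ for the other neighbor of $A$, and $B^*$ for the other neighbor of $B$. By (C1), the neighbors of column $i$ both reach row $h_i-2$. This is why the catalysts below exist, except where we give another reason.

We will use the following \textbf{leveling} procedure. Suppose that $A$ and $B$ are occupied exactly up to rows $g_A$ and $g_B$, where
\[
12\le g_A\le h_A-3,\qquad 12\le g_B\le h_B-3,\qquad |g_A-g_B|\le1 .
\]
If, say, $g_A=g=g_B+1$, purge the elbow $(A,g)$, $(A,g-1)$, $(B,g-1)$. Of its catalysts, $(B,g)$ is empty and $(B,g-2)$ is occupied, and the third is $(A^*,g)$. The two columns now have equal heights, and an 8-purge lowers both by 4. With at most two 8-purges we reach a common height with \textit{any prescribed residue modulo 3}. The states of the holes outside $A$ and $B$ do not matter.

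\stmt{Lemma 5} The following purges are possible, whatever the states of the holes not mentioned.
\begin{enumerate}
\item A run of two or more full columns can be purged if it has an empty column on one side and a full column on the other.
\item Columns 1 and 2, if full, can be purged when column 3 is empty and $(1,0)$ is occupied. They can also be purged when column 3 is full and $(1,0)$ is empty.
\item A full comb can be purged whenever $\{(1,0),(w,0)\}$ is mixed.
\end{enumerate}

\pf (1) It is enough to treat runs of two or three columns. Let the first two be $A$ and $B$, with $A^*$ empty. Remove the top three triples of $A$, using horizontal catalysts at the bottom hole of each, so that $g_A=h_A-9$.

While $g_B\ge g_A+2$, remove the top triple of $B$. If its bottom row $y$ exceeds $g_A$, use horizontal catalysts. If $y=g_A$, use $(A,y+1)$ and $(B^*,y-1)$. After this, leveling applies.

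For a run of two, level to a multiple of 3, and then clear the columns in turn by 3-purges. If there is a third column $C$, level to a height $g\equiv h_C\pmod3$ and lower $C$ to $g$ by 3-purges. Remove at most two top rows of the run by 3-purges with vertical catalysts, so that the height is a multiple of 3. Then clear the columns in turn.

(2) By reversibility it suffices to treat the first case. Remove the two top triples by a 6-purge with $p=(1,h_1-2)$, $d=(0,1)$ and $e=(1,h_2-h_1)$. The hole $p+2e$ exists, because $h_2=h_1+1$ implies $h_3\ge h_2-1$ by (C1). Level to a multiple of 3, with the loops of the 8-purges extending into column 3. If the elbow needs a catalyst in column 0, it is the hole provided by (C2). Finish with 6-purges, the last of which uses $(1,0)$.

(3) Say $(1,0)$ is the empty hole. Apply (2) to the first two columns, (1) to the middle columns, and (2) to the last two. \done

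The next lemma starts the game from a vacancy in a comb, even one on its irregular edge.

\stmt{Lemma 6} Let $A$ and $B$ be neighboring columns, neither among the first or last five, and let $y\ge39$. Suppose that the board is full except for
\begin{itemize}
\item[(I)] the hole $(A,y)\in K$, or
\item[(II)] the holes $(A,y),(B,y-1)\in K$, where also $(A^*,y+1)\in K$.
\end{itemize}
Then we can play to a position whose empty holes are exactly the columns $A$, $B$ and the base hole $(A,0)$.

\pf Call a position \textit{clean} if it satisfies three conditions:
\begin{itemize}
\item everything outside $A$ and $B$ is full;
\item in each of $A$ and $B$ the empty holes form one interval, its \textit{gap}, and the number of holes above the gap is a multiple of 3;
\item the two gaps share a row.
\end{itemize}
We first reach a clean position with no vacancy below row $y-9$. The \textit{type} of an initial vacancy is the number of holes above it in its column, modulo 3. To \textit{close} a vacancy of type 2 is to jump into it from above. This leaves a gap of two holes with a multiple of 3 above it.

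\textit{Case 1: (II), with no vacancy of type 1.} Close any vacancies of type 2. The gap in $A$ is now $\{y\}$ or $\{y+1,y+2\}$. The gap in $B$ is $\{y,y+1\}$ or $\{y-1\}$. If it is $\{y,y+1\}$, the position is clean. Otherwise purge the triple just below the gap in $A$. One catalyst is $(B,y-1)$, and the other is $(A^*,y-1)$ or $(A^*,y-3)$ respectively.

\textit{Case 2: (I), of type 0 or 2, with $y<h_B$.} Divide $B$ into triples from the top, and purge the triple that meets row $y$. One catalyst is $(A,y)$. The other is $(B^*,y-2)$ if $y$ is the middle row of the triple, and $(B^*,y)$ otherwise. For type 0 the position is now clean. For type 2, close the vacancy, and then purge rows $y-2$ to $y$ of $A$ with catalysts $(B,y)$ and $(A^*,y)$.

\textit{Case 3: (I), of type 0 or 2, with $y\ge h_B$.} By (C1) there are two possibilities. In the first, $y=h_A$ and $h_B\in\{y,y-1\}$. Put $z=(B^*,2h_B-y-2)$ and play
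\[
(A,y-2)\to(A,y),\quad z\to(A,y-2),\quad (A,y-3)\to(A,y-1),
\]
\[
(A,y)\to(A,y-2),\quad (B,h_B)\to(B,h_B-2),\quad (A,y-2)\to z .
\]
This empties the top four holes of $A$ and the top three of $B$.

In the second, $h_B=h_A-2$ and $y\in\{h_A,h_A-2\}$. By (C1), the two columns beyond $A$ are at least as tall as $A$. Appendix A.4 then shows how to play to $(A,y)$ from the top six holes of $A$ and the top two of $B$. Reversing that play empties exactly these eight holes. Both possibilities end in a clean position.

\textit{Case 4: there is a vacancy of type 1.} Call the peg just above it a \textit{stray}. If the stray is in row $s$, the vertical jumps $s-3\to s-1$ and $s\to s-2$ \textit{lower} it to row $s-2$. It again has one empty hole beneath it, and the rows it has left are empty.

Suppose there are two strays. Lower each once, and then play $(A,y-4)\to(A,y-2)$. Purge the elbow $(A,y-1)$, $(A,y-2)$, $(B,y-2)$. Its catalyst $(B,y-1)$ is empty and its catalyst $(A^*,y-1)$ is occupied. The result is clean.

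Suppose there is one stray, in column $U$, and let $V$ be the other column. If $V$ has a vacancy, close it if it has type 2, and let $g$ be the row just below the gap in $V$. If $V$ has no vacancy, choose $g\equiv h_V\pmod3$ with $y-2\le g\le y$. In both situations $y-2\le g\le\min(y,h_V)$.

Lower the stray to the row $s\in\{g-3,g-6\}$ of the right parity. Remove rows $s+1$ to $g$ of $V$ by one or two 3-purges, with horizontal catalysts at the bottom holes. Finally purge the elbow $(U,s)$, $(V,s)$, $(V,s-1)$. Its catalyst $(U,s-1)$ is empty and its catalyst $(V^*,s-1)$ is occupied. The result is clean.

\textit{From a clean position.} Let $r$ be a row shared by the gaps. The pegs above the gaps fall into triples. Repeatedly take a remaining triple whose bottom row $q$ is lowest. If the other column is empty in row $q$, remove the triple by a 3-purge. Otherwise the other column also has a triple with bottom row $q$. Both columns are then empty in row $q-1$, and a 6-purge removes the two triples.

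Now $A$ and $B$ are occupied exactly up to two rows below $r$. Let $g$ be the larger of these rows, attained in column $U$, and let $V$ be the other column. The top triple of $U$ can be purged with catalysts $(V,g+1)$ and $(U^*,g-1)$. Do this until the heights differ by at most 1, and then twice more. Both heights are still at least $y-14$, so we can level them to a height congruent to 1 modulo 3. Continue with the same 3-purges until both heights equal 1.

Finally purge the elbow $(A,1)$, $(B,1)$, $(A,0)$. Its catalyst $(B,2)$ is empty and its catalyst $(B,0)$ is occupied. \done

Call a hole $(i,y)$ of a comb \textbf{remote} if $y\ge40$ and $10\le i\le w-9$.

\stmt{Lemma 7} Let a board be the disjoint union of a universal board $H$ and some combs whose bases lie in $H$. If each of $a$ and $b$ is in $H$ or is a remote hole of a comb, then we can play from $a'$ to $b$.

\pf We find disjoint sets $X_a,X_b$, whose union consists of whole combs, and holes $c_a,c_b\in H$, such that we can play from $a'$ to $(X_a\cup\{c_a\})'$ and from $b'$ to $(X_b\cup\{c_b\})'$. This is enough. After the first of these plays, we solve the problem from $c_a'$ to $c_b$ on $H$, and remove all the other combs along the way by Lemmas 2 and 5(3). The position is then $X_b\cup\{c_b\}$, and the second play, reversed, ends at $b$.

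If $a\in H$, take $X_a=\emptyset$ and $c_a=a$. If $a$ is in a comb that does not contain $b$, apply Lemma 6(I), and then clear the comb on both sides by Lemma 5(1) and (2). Treat $b$ in the same way.

Now let $a$ and $b$ lie in one comb, in columns $i$ and $j$. By reflection assume that $i\le j$. If $i=j$, then by (C1) one of the points $a+(\pm2,-2)$ lies in the comb together with the point between it and $a$. We reflect so that this point is $a-(2,2)$.

For $b$, apply Lemma 6(I) to columns $j,j+1$, and clear everything to their right by Lemma 5. For $a$, proceed as follows.
\begin{itemize}
\item If $j=i$, jump from $a-(2,2)$ to $a$, and apply Lemma 6(II) to columns $i-1,i-2$.
\item If $j=i+2$, apply Lemma 6(I) to columns $i,i+1$.
\item Otherwise apply Lemma 6(I) to columns $i,i-1$.
\end{itemize}
The number of columns between the emptied pair and column $j$ is never exactly one. So Lemma 5 clears all the columns to the left of $j$. \done

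\subsection*{\normalsize 2.5 Boards of general shape}

A \textbf{shape} $\Omega$ is the closure of a bounded connected open subset of the plane whose boundary consists of finitely many disjoint simple closed curves. The curves must have continuously turning tangents, except at finitely many corners. Near a corner the boundary must consist of two straight segments, each horizontal, vertical or diagonal, with interior angle $90^\circ$, $135^\circ$, $225^\circ$ or $270^\circ$.

A \textbf{board of shape $\Omega$ and scale $\lambda$} is a set $(\lambda\Omega+\tau)\cap\Z^2$. Here $\tau\in\mathbb R^2$ is any translation for which no lattice point lies on the boundary.

\stmt{Theorem 2} For every shape $\Omega$ there is a $\lambda_0$ such that all boards of shape $\Omega$ and scale $\lambda\ge\lambda_0$ are universal.

\pf Take any sequence of such boards with $\lambda\to\infty$, and a pair of holes $a,b$ on each. By passing to a subsequence, assume that $(a-\tau)/\lambda\to\alpha$ and $(b-\tau)/\lambda\to\beta$. It suffices to solve all sufficiently late problems in this subsequence. We cut the board into a grid board, combs and triangles.

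\textit{Dividing the boundary.} Call a corner \textit{square} if its sides are horizontal and vertical. Call an arc \textit{shallow} if it is a graph $y=f(x)$ with $|f'|<1.01$, and \textit{steep} if the same holds with $x$ and $y$ exchanged. Every boundary point other than a square corner is interior to an arc of one of these kinds. A point interior to arcs of both kinds is smooth, with slope within $0.01$ of $\pm1$.

By compactness, the square corners and finitely many \textit{turning points} divide the boundary into shallow and steep arcs, the kind changing at each turning point. Each turning point is free to move in an open arc. We may therefore assume that it differs from $\alpha$ and $\beta$, and that it shares no coordinate with another turning point or a square corner. We may also assume that its slope is not exactly $\pm1$, unless the boundary is straight near it.

Near a turning point $q$, reflect the picture so that the slope is close to $-1$ and $\Omega$ lies to the lower left. Say that $q$ is of the \textit{first kind} if the shallow arc lies to its left, and of the \textit{second kind} otherwise.

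\textit{Dividing the shape.} Shorten the arcs slightly at the square corners, and cut them into short subarcs, none ending at $\alpha$ or $\beta$. Give each shallow subarc a horizontal base with the same range of $x$, lying just inside $\Omega$ and disjoint from the subarc. The one exception is a subarc ending at a turning point $q$ of the first kind, whose base is taken to end at $q$. The region between a subarc and its base is a \textit{piece}. Steep subarcs get vertical bases in the same way.

If the subarcs are short and the bases close, the pieces lie in a thin collar of the boundary. Pieces of one arc have disjoint interiors, and the two pieces at a turning point $q$ lie in opposite quadrants at $q$. So no two pieces overlap, and removing them leaves a connected region $H_0$ with horizontal and vertical sides. Near a square corner $H_0$ agrees with $\Omega$. Near a turning point it is the lower left quadrant at that point.

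Make the collar thin enough to miss whichever of $\alpha,\beta$ are interior to $\Omega$. Choose the cuts and bases so that two sides of $H_0$ are collinear only if both lie on the boundary of $\Omega$.

\textit{Passing to the lattice.} Enlarge and translate this picture. We move each side of $H_0$ a bounded distance, to a half-integer coordinate, and let $H$ be the set of holes inside. A side on the boundary goes to the nearest half-integer, so it crosses no lattice point and collinear sides stay collinear. All other distances between parallel lines tend to infinity. Hence $H$ is eventually a grid board, and it is universal by Lemma 4.

Near a turning point, write the enlarged boundary as $y=F(x)$. The function $F(x)+x$ is either constant there, or has a derivative that is bounded away from zero and less than $0.01$ in absolute value. In the latter case it takes a half-integer value within a bounded distance. In both cases there are 90 consecutive columns, at bounded distance, in which the board is locally $\{x+y\le s\}$ for a single integer $s$. Put the corner hole $(x_0,y_0)$ of $H$ in a middle one of these columns. Take $x_0+y_0=s-40$ for the first kind, and $x_0+y_0=s$ for the second. The board now consists of $H$, the pieces, and one triangle
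\[
T=\{x>x_0,\ y>y_0,\ x+y\le s\}
\]
for each turning point of the first kind.

We check that the pieces are eventually combs of the board without its triangles. Their widths tend to infinity. So do their heights, except next to a triangle, where the heights increase from 40. The bound on slopes shows that a step is at most 2, and that heights two columns apart differ by at most 3. A step of 2 needs a slope of absolute value greater than 1. This does not occur near a corner, and by uniform continuity the slope keeps its sign over the nearby columns. This proves (C1), and also shows that two steps of 2 are never consecutive.

Place each cut between two pieces at a step of 2 if there is one within two columns. The resulting end steps are then at most 1, and the hole required by (C2) lies in the neighboring piece. Near a square corner the end step is 0. At a turning point it is 1. For the first kind the end column is the shorter of the two, and for the second kind the hole required by (C2) lies in $H$.

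\textit{Solving the problem.} By the choice of the cuts, each of $a,b$ is eventually in $H$ or is a remote hole of a comb. Lemma 7 solves the problem on the board without its triangles.

A triangle $T$, with jumps parallel to its three sides, is the triangular board with 39 holes on a side. By \cite[Theorem 2.2]{Tri}, on a triangular board of side $n\ge6$ with $n\not\equiv1\pmod3$ we can play from $p'$ to $p$ for every hole $p$. Take $p=(x_0+1,y_0+1)$. Suppose that the nonadjacent holes $(x_0,y_0+2)$ and $(x_0+2,y_0)$ are mixed. Jump from one to the other over $p$, play from $p'$ to $p$ inside $T$, and jump back. This purges $T$, so Lemma 2 lets us add the triangles. \done

\section*{\normalsize 3. Short solutions}

A solution on a board with $N$ holes has $N-2$ jumps. We now ask how few moves it can have. The set $O$ in the next proof is a Merson region with 12 holes, and counting disjoint copies of it gives about $N/12$ moves. We do better by counting all of its translates.

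\stmt{Theorem 3}
\begin{enumerate}
\item On any board with $N$ holes, every SVSS solution has at least $(N-1)/10$ moves.
\item Fix a shape $\Omega$ and $\varepsilon>0$. On a board of shape $\Omega$ and sufficiently large scale, with $N$ holes, every SVSS problem can be solved in at most $(1/8+\varepsilon)N$ moves.
\end{enumerate}

\pf (1) Let $O$ be a $4\times4$ square without its corners. By inspection, every direction $d$ satisfies
\[
O\subseteq(O-d)\cup(O+d),\qquad |O\cap(O+2d)|\ge2 .
\]
Let $Z$ be the set of holes that have been empty at some time so far, and follow the size of the sumset $Z+O$. It starts at 12.

A move first adds its starting hole $p$ to $Z$. Its first landing hole $p+2d$ is already in $Z$, so $|Z+O|$ grows by at most 10. Each hole jumped over then lies between two holes of $Z$, so adding it leaves $Z+O$ unchanged. After all $m$ moves, $Z$ is the whole board $P$. Therefore
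\[
12+10m\ \ge\ |P+O|\ \ge\ |P|+|O|-1\ =\ N+11 .
\]

(2) We first purge a large square cheaply. Let $X=[1,4k]^2\cap\Z^2$ be full, and suppose that all holes adjacent to it are on the board. Put
\[
Y=\{(0,10),\ (0,12),\ (4k+1,4k-9),\ (4k+1,4k-11)\}.
\]
We claim that if exactly one hole of $Y$ is empty, then $X$ can be purged in $2k^2+O(k)$ moves. A half-turn preserves $X$ and $Y$, so we may assume that the empty hole is $(0,j)$, with $j=10$ or $12$. We use three loops.

Let $E$ be the set of holes of $X$ with both coordinates even. Let $\Gamma$ be the graph formed by the triangles with vertices $p$, $p-(2,0)$, $p-(0,2)$, for $p\in E$. Its degrees are even, and each hole of $X\setminus E$ is the midpoint of exactly one edge. Let $M$ be the set of holes in $[1,4k+1]^2$ with both coordinates odd and $x+y\equiv0\pmod4$.

\textit{First loop.} Inside $[8,4k-4]^2$, traverse the lines $x+y\equiv0\pmod4$ in alternate senses, passing from each to the next along a side of this square. This gives a path in $\Gamma$ from $(8,8)$ to $(4k-4,4k-4)$. Close it up by straight runs through $(4k-4,4k-2)$, $(4,4k-2)$, $(4,6)$ and $(8,6)$. Then replace the edge from $(4,j)$ to $(4,j-2)$ by a detour through $(2,j)$, $(0,j)$ and $(2,j-2)$.

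The result is a simple cycle $C$ of length $2k^2+O(k)$ with a mixed vertex set. By Lemma 1(3), its midpoints can be purged in $2k^2+O(k)$ moves. Afterwards only $O(k)$ holes of $M$ are occupied.

\textit{Second loop.} Each hole of $E$ is the midpoint of exactly one diagonal step between holes of $M$. These steps form a connected graph, because those of consecutive holes in a row or column of $E$ share an end. All degrees are 2 or 4, because no corner of $[1,4k+1]^2$ lies in $M$. An Euler tour of this graph is a loop. It has empty vertices, and its vertex $(4k+1,4k-9)$ is occupied. So $E$ can be purged in $O(k)$ moves.

\textit{Third loop.} Delete the edges of $C$ from $\Gamma$, together with the now isolated vertex $(0,j)$. The degrees are still even, and we check that the graph is connected. A vertex in $E$ below the top row has three edges of $\Gamma$ along which $2x+y$ decreases, and $C$ uses at most two of them. A vertex in the top row has two such edges, and $C$ uses neither. So from any vertex we can descend to one with $x=0$ or $y=0$. All remaining vertices of this sort are joined through the lines $x=2$ and $y=2$, which contain no edge of $C$.

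An Euler tour is thus a loop whose midpoints are the remaining pegs of $X$. Only its $O(k)$ vertices outside $X$ can be occupied, and one of $(0,10)$, $(0,12)$ is. A further $O(k)$ moves complete the purge and prove the claim. The total is $|X|/8+O(k)$.

Now return to the proof of Theorem 2. Make the collar thin, and choose finitely many disjoint closed axis-parallel squares in the interior of $H_0$ that cover all but a fraction $\varepsilon/2$ of $\Omega$. Choose them to miss $\alpha$ and $\beta$, and so that none of their sides is collinear with any other side. After enlargement, round each to a square of holes whose side is a multiple of 4.

Deleting these squares from $H$ still leaves a grid board. So that proof solves the problem on the board without the squares, in at most $(\varepsilon/2+o(1))N$ jumps. By Lemma 2 and the claim, we can insert a purge of each square, at a total cost of at most $(1/8+o(1))N$ moves. \done

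\section*{\normalsize 4. Conclusions}

The freedom of start and finish that Bell found on four boards holds on every diamond of side at least 4, and on all large boards of any shape in the sense of Section 2.5. Some condition on corners is needed, since a corner whose angle contains no direction can hold a hole with no neighbor. We have not determined which other corners may be allowed, and our argument gives no explicit value for $\lambda_0$.

In 4-move solitaire a full $2\times2$ block can only be opened by a move that starts inside it \cite{Recent}, so a solution on these boards needs at least $(1/4-o(1))N$ moves. Theorem 3 therefore shows that, asymptotically, diagonal jumps at least halve the shortest length. Whether the number of moves per hole tends to a limit, and where in $[1/10,1/8]$ it would lie, remains open.

\section*{\normalsize Appendix A. Solutions}

\subsection*{\normalsize A.1 Purging a short band}

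The notation is that of Section 2.2. The opposite state of the catalysts is covered by reversibility.

For $\ell=3$, with 00 empty and 40 occupied: 22-00, 04-22, 31-13, 44-04-22, 33-11, 00-22, 40-44, 02-42, 44-40.

For $\ell=4$, with 00 empty and 60 occupied: 22-00, 51-11, 00-22, 04-00, 24-02, 00-04, 64-24, 60-64, 22-62, 64-42, 04-44, 42-24-64-60.

\subsection*{\normalsize A.2 Endings from a window}

The pegs start at 04, 24, 44, 13, 33, 02, 22, 42, 11, 31 and $c$. Let $\Pi$ stand for 44-40, 02-42, 40-44-22, 11-33, 04-22. This leaves pegs at 24, 33, 22, 31 and $c$.

\begin{center}\small
\begin{tabular}{|c|c|l|}
\hline
Finish & $c$ & Moves\\ \hline
02 & $0\bar2$ & 04-00, $0\bar2$-02, 44-40, 02-42, 40-44-22, 24-02-42-20-02\\
04 & $0\bar2$ & 04-00, $0\bar2$-02, 44-40, 02-42, 40-44, 24-42-20-02-24, 44-04\\
11 & 00 & 44-40, 02-42, 40-22, 42-02, 04-44-22, 11-33, 00-04-22, 33-11\\
13 & $0\bar2$ & 04-00, $0\bar2$-02, 44-04-00, 22-44-40-22, 13-31, 00-22, 31-13\\
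22 & 00 & $\Pi$, 24-20, 33-$3\bar1$-11, 00-22\\
24 & 00 & 44-40, 04-44, 02-42, 00-22, 42-02-24, 40-22, 24-20, 44-22, 20-24\\ \hline
33 & 00 & 44-40, 02-42, 40-44, 00-22, 33-11, 04-22, 31-13, 44-04-22, 11-33\\
44 & $\bar1\bar1$ & 22-00, $\bar1\bar1$-11, 02-20, 04-22, 42-02, 44-04-00-40-22-44\\ \hline
51 & 00 & $\Pi$, 24-20, 33-$3\bar1$, 00-40, $3\bar1$-51\\
53 & $5\bar1$ & $\Pi$, 22-40, 24-42, $5\bar1$-31-53\\ \hline
\end{tabular}
\end{center}

\subsection*{\normalsize A.3 Endings from two cells}

Label ten columns a--j and four rows 1--4. The pegs fill rows 1--3 of columns d--i, and the target lies in rows 1--3 of columns a--c. First remove columns from the right by 3-purges, until only the listed columns remain.

\begin{center}\small
\begin{tabular}{|c|c|l|}
\hline
Finish & Columns & Moves\\ \hline
a1 & d--h & g2-g4-i2, g1-i1-i3-g1, e1-c1, g1-e1, f3-f1-d1-b1,\\
 & & e3-e1, d3-d1, e1-c1-a1\\
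a2 & d--f & e3-c3, e1-g1-e3, f3-d3, e2-c4, d1-d3-b3, c4-a2\\
a3 & d--e & e2-e4-c2, e1-c1, d2-b2, c1-a3\\
b1 & d--e & e2-e4-c2, e1-c3-c1, d1-b1\\
b2 & d--e & d2-d4, d1-f1-d3, e3-c3, d4-b2\\
b3 & d--f & e2-c2, f2-f4-d2, c2-e4, d1-d3, f1-d1, e4-c2, d1-b3\\
c1 & d--e & d2-d4, d1-f1-d3, d4-d2, e3-c1\\
c2 & d--f & e1-c1, e3-g3-e1, f1-d1, c1-e1-c3, e2-c4-c2\\
c3 & d--e & d2-d4, d1-f3-d3, d4-d2, e1-c3\\ \hline
\end{tabular}
\end{center}

\subsection*{\normalsize A.4 Endings beside a step of 2}

Label four columns a--d, with c as $A$ and d as $B$. Number the rows downward, so that c1 is the top hole of $A$. The pegs start at c1 to c6, d3 and d4. Play d3-b3, c1-c3, d4-b4, c6-c4, which leaves b3, b4, c3 and c4.

To finish at c1, continue c4-a4-c2, c3-c1. To finish at c3, continue c3-a3-c5-c3.

\end{document}
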